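\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}

\title{The null distribution of a characterisation-based test of uniformity:\\ spectrum and a complete expansion with relative error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ebner, Liebenberg and Visagie proved that their omnibus statistic $T_n$ has a limit null distribution, and asked for the eigenvalues which determine it. We give the Fredholm determinant in closed form and show that all eigenvalues are simple. We then replace weak convergence by an expansion to every order in $1/n$. The expansion holds in total variation and, for the distribution function, with relative error uniformly in $x\ge n^{-1+\eta}$ for each $\eta>0$. The exponent $-1$ is best possible. This yields exact lower tail asymptotics, governed by a Cram\'er-type series, for probabilities as small as $\exp(-n^{1-\eta})$. In particular, the limit distribution function has vanishing relative error on $[x_n,\infty)$ if, and only if, $\sqrt n\,x_n\to\infty$.
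\end{abstract}

\section{Introduction}

This paper concerns the null distribution of a test of the simple hypothesis that independent and identically distributed observations $X_1,\ldots,X_n$ have a given continuous distribution function $F_0$. With $U_j=F_0(X_j)$, the hypothesis becomes
\[
H_0:\ U_1\sim\mathcal U(0,1),
\]
and it is assumed to hold throughout. Starting from a conditional moment characterisation of the uniform law, Ebner, Liebenberg and Visagie \cite{ELV} introduced the statistic
\[
T_n=\|\widehat Z_n\|^2,\qquad \widehat Z_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\big((2U_j-1)\mathbf 1\{U_j\ge t\}-t(1-t)\big),
\]
where $\|\cdot\|$ is the norm of $L^2(0,1)$. Their main result, Theorem 2.1 in \cite{ELV}, gives $T_n\stackrel{\mathcal D}{\to}T_\infty=\|Z\|^2$, where $Z$ is centred Gaussian with covariance kernel
\[
K_Z(s,t)=\frac{1-(2(s\vee t)-1)^3}{6}-st(1-s)(1-t).
\]
We write $G_n$ and $G$ for the distribution functions of $T_n$ and $T_\infty$.

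The eigenvalues of $K_Z$ were left open in \cite{ELV} and have since been approximated by the Rayleigh--Ritz method, see \cite{EJM}. General results on quadratic forms give $\sup|G_n-G|=O(1/n)$, see \cite{BG,GZ}; for recent bounds over balls and ellipsoids, see \cite{NSSU,Zh}. Expansions with absolute error are classical for statistics of Cram\'er--von Mises type, see \cite{Go,BGZ,CF}, and for upper tails of norms of sums, see \cite{Yu}. The lower tail is the one used to detect samples that fit too well, for instance from a random number generator. Here exact asymptotics are available for Gaussian processes, see \cite{NP}, and logarithmic ones for random walks, see \cite{Mo}. As $\log G(x)\sim-1/(32x)$, an expansion with absolute error says nothing about $G_n(x)/G(x)$ once $x=o(1/\log n)$, whatever its order. Our main result determines this ratio almost down to the left end of the support of $T_n$.

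\begin{theorem}\label{thm:main}
There are smooth functions $V_0=G,V_1,V_2,\ldots$ on $[0,\infty)$ with integrable derivatives for which the following holds. Define $q_j$ by the formal identity $\sum_{j\ge1}u^jq_j=\log\sum_{j\ge0}u^jV_j/G$, and fix an integer $m\ge0$ and $\eta\in(0,1)$.
\begin{enumerate}
\item[a)] $T_n$ has a density, and $\int_0^\infty\big|G_n'-\sum_{j=0}^mn^{-j}V_j'\big|=O(n^{-m-1})$.
\item[b)] As $n\to\infty$, uniformly in $x\ge n^{-1+\eta}$,
\[
\log\frac{G_n(x)}{G(x)}=\sum_{j=1}^m\frac{q_j(x)}{n^j}+O\Big(\frac{1+x^{-m-2}}{n^{m+1}}\Big).
\]
\item[c)] As $x\to0$,
\[
G(x)\sim\frac{2^{9/4}}{\sqrt\pi\,\Gamma(3/4)}\,x^{1/4}e^{-1/(32x)},\qquad q_j(x)=c_jx^{-j-1}+O(x^{-j}).
\]
The $c_j$ are the rational numbers defined by \eqref{eq:frozen} and \eqref{eq:cramer}, and $c_1=-1/6912$.
\item[d)] There is $c>0$ such that $G_n(c/n)=0$ for all $n$. Hence the exponent $-1$ in b) cannot be improved.
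\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[a)] If $x\to0$ and $n^{(m+1)/(m+2)}x\to\infty$, then
\[
\PP(T_n\le x)\sim\frac{2^{9/4}}{\sqrt\pi\,\Gamma(3/4)}\,x^{1/4}\exp\Big(-\frac1{32x}+\sum_{j=1}^m\frac{c_j}{n^jx^{j+1}}\Big).
\]
\item[b)] For $x_n>0$, we have $\sup_{x\ge x_n}|G_n(x)/G(x)-1|\to0$ if, and only if, $\sqrt n\,x_n\to\infty$.
\item[c)] The total variation distance between $T_n$ and $T_\infty$, multiplied by $n$, tends to $\frac12\int|V_1'|\in(0,\infty)$.
\end{enumerate}
\end{corollary}

Part a) of the theorem is in the tradition of \cite{Go,BGZ}. The main contribution lies in parts b) and c); we know of no counterpart of b) even for the Cram\'er--von Mises statistic.

Section \ref{sec:limit} solves the eigenvalue problem. Section \ref{sec:finite} proves Theorem \ref{thm:main} and Corollary \ref{cor:main} by constructing an approximate solution of a backward equation for the Laplace transform. Section \ref{sec:num} contains numerical comparisons, and Section \ref{sec:end} lists open questions.

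\section{The limit null distribution}\label{sec:limit}

Throughout, $C$ and $c$ are positive constants which may change from line to line, and
\[
g(t)=1-2t,\qquad z=s+i\tau\ \ (s>0),\qquad \omega=\sqrt{2z},\qquad r=|\omega|,\qquad r_0=\sqrt{2s},
\]
so that $|\arg\omega|<\pi/4$. Put $L_n(z)=\E e^{-zT_n}$ and $L(z)=\E e^{-zT_\infty}$. After replacing $t$ by $1-t$, we may take $Z(t)=\int_0^tg\dd W-W_1\int_0^tg$, with $W$ a Wiener process. The covariance operator is then $\mathcal K=\A\A^*-\A1\otimes\A1$, where $\A f(t)=\int_0^tgf$. We combine two familiar devices, Bessel functions for power weights, see \cite{DM}, and rank one perturbations, see \cite{Na}.

Consider the system
\begin{equation}\label{eq:riccati}
P'=g^2P^2-\omega^2,\quad B'=-gP(1-gB),\quad \Sigma'=-(1-gB)^2,\quad P(1)=B(1)=\Sigma(1)=0.
\end{equation}
It has a solution on $[0,1]$, analytic in $z$, with $\Re P\ge0$. Indeed, let $f''=\omega^2g^2f$, $f(1)=0$, $f'(1)=-1$. For $t<1$, the number $-\bar f(t)f'(t)=\int_t^1(|f'|^2+\omega^2g^2|f|^2)$ is not zero. So $P=-\omega^2f/f'$ is a solution, and $|f|^2/P=\int_t^1(|f'|^2/\omega^2+g^2|f|^2)$ has positive real part. For real $y$ and $a$, set
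\[
\Phi_0(t,y,a)=-\tfrac12\big(Py^2+2iaBy+\Sigma a^2\big)-\tfrac12\int_t^1g^2P .
\]
By \eqref{eq:riccati}, $\partial_t\Phi_0+\frac12(ia+g\partial_y\Phi_0)^2+\frac12g^2\partial_y^2\Phi_0=zy^2$. The Feynman--Kac formula for real $z$, followed by analytic continuation, gives
\begin{equation}\label{eq:FK}
e^{\Phi_0(t,y,a)}=\E\exp\Big(-z\int_t^1\Big(y+\int_t^ug\dd W\Big)^2\dd u+ia(W_1-W_t)\Big).
\end{equation}
Evaluating this Gaussian integral at $t=y=0$, we find
\begin{equation}\label{eq:D0}
D_0:=\det(I+\omega^2\A^*\A)=\exp\int_0^1g^2P=\frac{f'(0)}{f'(1)},\qquad \Sigma(0)=\int_0^1(I+\omega^2\A^*\A)^{-1}1 .
\end{equation}
The determinant formula for a rank one perturbation gives $D(\omega):=\det(I+\omega^2\mathcal K)=D_0\Sigma(0)$.

We now use $x=g(t)$ as the variable and put $\nu=\omega/2$. The hypergeometric functions
\[
f_0(x)={}_0F_1\Big(;\tfrac34;\tfrac{\nu^2x^4}{16}\Big),\quad f_1(x)=x\,{}_0F_1\Big(;\tfrac54;\tfrac{\nu^2x^4}{16}\Big),\quad f_3(x)=-\tfrac{\nu^2x^3}6\,{}_1F_2\Big(1;\tfrac32,\tfrac74;\tfrac{\nu^2x^4}{16}\Big)
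\]
satisfy $f_k''=\nu^2x^2f_k$ for $k=0,1$, $f_0f_1'-f_0'f_1=1$ and $f_3''=\nu^2x(xf_3-1)$. Since $f$ is a multiple of $f_1(1)f_0+f_0(1)f_1$, we have $D_0=(f_0f_1)'(1)$. Next, $(I+\omega^2\A^*\A)^{-1}1=1-xy(x)$, where
\[
y''=\nu^2x(xy-1),\qquad y(-1)=y'(1)=0.
\]
If $p$ is any odd solution of this differential equation, then $y-p$ is a combination of $f_0$ and $f_1$, in which $f_1$ has the coefficient $-(f_0p)'(1)/D_0$. Hence
\begin{equation}\label{eq:Sigma}
\Sigma(0)=\int_0^1(1-xp)\dd x+\frac{(f_0p)'(1)}{D_0}\int_0^1xf_1\dd x .
\end{equation}

Suppose that $\mathcal K$ has a multiple eigenvalue $\lambda>0$. Then there is an eigenfunction $\varphi$ for which $y(t)=\int_t^1\varphi$ satisfies $\int_0^1gy=0$. In the variable $x$ we get $y''=\nu^2x^2y$ and $y(-1)=y'(1)=0$, with $\nu^2=-1/(4\lambda)$. Thus $(f_0f_1)'(1)=0$ and $f_0(1)\int_0^1xf_1=0$. The first equation and the Wronskian give $f_0(1)f_1'(1)=1/2$, so $\int_0^1xf_1=0$. However, this integral is a positive multiple of $\int_0^{k}t^{1/4}J_{1/4}(t)\dd t$, where $k=|\nu|/2$. By the Mehler--Sonine formula $t^{1/4}J_{1/4}(t)=c\int_1^\infty(u^2-1)^{-3/4}\sin(tu)\dd u$, see \cite[\S10.9]{DLMF}, the latter equals
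\[
c\int_1^\infty\frac{1-\cos(ku)}{u(u^2-1)^{3/4}}\dd u>0,
\]
a contradiction. Taking $p=f_3$ in \eqref{eq:Sigma}, we have proved the following theorem.

\begin{theorem}\label{thm:spec}
For all complex $\omega$,
\[
D(\omega)=(f_0f_1)'(1)\Big(1-\int_0^1xf_3(x)\dd x\Big)+(f_0f_3)'(1)\int_0^1xf_1(x)\dd x .
\]
We have $L(z)=D(\sqrt{2z})^{-1/2}$. The positive eigenvalues of $K_Z$ are the solutions $\lambda$ of $D(i/\sqrt\lambda)=0$, and each of them is simple.
\end{theorem}

We also need the behaviour as $r\to\infty$, uniformly in $|\arg\omega|\le\pi/4$. Since $f_0$ and $f_1$ are equal to $\Gamma(1\mp\frac14)(\nu/4)^{\pm1/4}\sqrt x\,I_{\mp1/4}(\nu x^2/2)$, the asymptotics of Bessel functions give $D_0\sim e^{\omega/2}/\sqrt2$, $f_k'(1)\sim\nu f_k(1)$ for $k=0,1$, and $\int_0^1xf_1=O(|f_1(1)|/r)$. In \eqref{eq:Sigma} we now choose
\[
p(x)=\frac{\nu x}2\int_0^1(1-u^2)^{-1/4}e^{-u\nu x^2/2}\dd u ,
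\]
which is admissible because $p''-\nu^2x^2p=\nu^2x\big[(1-u^2)^{3/4}e^{-u\nu x^2/2}\big]_{u=0}^{1}=-\nu^2x$. As $p(1)$ and $p'(1)$ are bounded, the second term in \eqref{eq:Sigma} is $O(1/r)$. Moreover, $1-xp(x)$ is an entire function of $\sqrt\nu\,x$ which is $O(|\sqrt\nu x|^{-4})$ in the sector concerned. Its integral over the positive half-line is the beta integral
\[
\frac{\sqrt{2\pi}}4\int_0^\infty\big(1-(1-u^2)^{-1/4}\mathbf 1\{u<1\}\big)u^{-3/2}\dd u=\frac{\Gamma(3/4)^2}{\sqrt2}.
\]
Rotating the ray of integration, we conclude that
\begin{equation}\label{eq:Lasy}
\Sigma(0)\sim\Gamma(3/4)^2\omega^{-1/2},\qquad L(z)\sim\frac{2^{1/4}}{\Gamma(3/4)}\,\omega^{1/4}e^{-\omega/4}.
\end{equation}
By \eqref{eq:D0}, $\Re\Sigma(0)$ is positive and continuous on $\Re z\ge0$. Therefore $\Re\Sigma(0)\asymp|\Sigma(0)|\asymp r^{-1/2}$ for $r\ge1$.

\section{The null distribution in finite samples}\label{sec:finite}

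Let $N$ be a Poisson process of rate $n$ on $[0,1]$, and put
\[
\varepsilon=n^{-1/2},\quad M_t=\varepsilon(N_t-nt),\quad Y_t=\int_0^tg\dd M,\quad \Theta_t=\exp\Big(-z\int_0^tY_u^2\dd u+iaM_t\Big).
\]
Given $N_1=n$, the variable $\|Y\|^2$ has the law of $T_n$. With $\widetilde L_n(z,a)=\E\Theta_1$, we therefore have
\begin{equation}\label{eq:depois}
L_n(z)=\frac{\varepsilon}{2\pi\PP(N_1=n)}\int_{-\pi/\varepsilon}^{\pi/\varepsilon}\widetilde L_n(z,a)\dd a .
\end{equation}

\subsection{High frequencies}

We first bound $\widetilde L_n(i\tau,a)$ by the symmetrisation method of \cite{Go}. Split $N$ into two independent processes of rate $n/2$. A point $u$ of the first and a point $v$ of the second contribute $2K(u,v)/n$ to $\|Y\|^2$, where $K(u,v)=g(u)g(v)(1-u\vee v)$. All other terms depend on one of the processes only. Let $\widetilde N^1,\widetilde N^2$ be independent, each being the difference of two independent Poisson processes of rate $n/2$. Two applications of the Cauchy--Schwarz inequality give
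\[
|\widetilde L_n(i\tau,a)|^4\le\E\exp\Big(i\int\theta\dd\widetilde N^1\Big)=\E\exp\Big(-n\int_0^1(1-\cos\theta)\Big),\quad \theta(u)=\frac{2\tau}n\int K(u,v)\dd\widetilde N^2(v).
\]
Let $h=1/\min(|\tau|^{1/2},n)$, which we may assume to be small, and $m=\lceil\sqrt{nh}\rceil$. Let $\nabla$ be the third forward difference in $u$ with step $h$, and suppose $u+3h\le1/4$. Since $K$ is a polynomial in $u$ of degree at most two on either side of $v$, $\nabla K(u,v)$ vanishes unless $u<v<u+3h$. For $u+2h<v<u+3h$ it equals $-g(u+3h)g(v)(u+3h-v)$, whose derivative in $v$ lies in $[1/4,2]$. Using only this interval, we obtain
\[
-\log\E\cos(m\nabla\theta(u))=n\int\Big(1-\cos\frac{2m\tau\nabla K(u,v)}n\Big)\dd v\ge cnh\min\Big(1,\frac{m^2\tau^2h^2}{n^2}\Big)\ge c .
\]
On the other hand, $1-\cos(m\nabla\theta(u))\le Cnh\sum_{l=0}^3(1-\cos\theta(u+lh))$. Hence
\[
n\int_0^1(1-\cos\theta)\ge\frac c{3h}\int_0^{3h}\sum_{0\le j\le 1/(12h)-2}\big(1-\cos(m\nabla\theta(u+3jh))\big)\dd u .
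\]
For fixed $u$ the summands are independent, lie in $[0,2]$ and have means at least $c$. Jensen's inequality in $u$ thus gives $|\widetilde L_n(i\tau,a)|\le Ce^{-c/h}$.

The function $\widetilde L_n(\cdot,a)$ is analytic and bounded by one in the right half-plane. Seen from $s+i\tau$, the set $\{i\tau':|\tau'|\ge|\tau|\}$ has harmonic measure at least $1/2$. The two-constants theorem and \eqref{eq:depois} now yield the next lemma.

\begin{lemma}\label{lem:high}
For all $s>0$ and real $\tau$, $\ |L_n(s+i\tau)|\le C\sqrt n\exp\big(-c\min(|\tau|^{1/2},n)\big)$.
\end{lemma}

\subsection{A formal solution of the backward equation}

Write $\sD=g\partial_y$ and
\[
\mathcal Gf=\partial_tf+\varepsilon^{-2}\big\{e^{ia\varepsilon}f(t,y+\varepsilon g)-f-\varepsilon(ia+\sD)f\big\}-zy^2f .
\]
For smooth $f$ with compact support, Dynkin's formula reads
\begin{equation}\label{eq:dynkin}
\E\,\Theta_tf(t,Y_t)=f(0,0)+\int_0^t\E\,\Theta_u\,\mathcal Gf(u,Y_u)\dd u .
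\end{equation}
As in the WKB method, we try $f=e^\Phi$ with $\Phi=\sum_j\varepsilon^j\Phi_j$, where the $\Phi_j$ are polynomials in $(y,a)$ vanishing at $t=1$. Then
\begin{equation}\label{eq:res}
e^{-\Phi}\mathcal Ge^\Phi=\partial_t\Phi-zy^2+\varepsilon^{-2}\Big\{\exp\Big(ia\varepsilon+\sum_{k\ge1}\frac{\varepsilon^k\sD^k\Phi}{k!}\Big)-1-\varepsilon(ia+\sD\Phi)\Big\}.
\end{equation}
With $\Phi_0$ from Section \ref{sec:limit}, the coefficient of $\varepsilon^0$ vanishes. Put $\beta=1-gB$ and $w=ia+\sD\Phi_0=ia\beta-gPy$. For $j\ge1$, the coefficient of $\varepsilon^j$ vanishes if
\begin{equation}\label{eq:hier}
\partial_t\Phi_j+w\sD\Phi_j+\tfrac12\sD^2\Phi_j+\mathcal R_j=0 .
\end{equation}
Here $\mathcal R_j$ is a universal polynomial in $w$ and the $\sD^k\Phi_l$ with $l<j$, $k\ge1$, $k+l\ge2$. It is homogeneous of weight $j+2$ when $w$ has weight $1$ and $\sD^k\Phi_l$ has weight $k+l$. For $\Phi_j=\sum\pi_{kl}(t)y^ka^l$, equation \eqref{eq:hier} is the system
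\begin{equation}\label{eq:tri}
\pi_{kl}'=kg^2P\pi_{kl}-i(k+1)g\beta\,\pi_{k+1,l-1}-\tbinom{k+2}2g^2\pi_{k+2,l}-(\mathcal R_j)_{kl},\qquad \pi_{kl}(1)=0,
\end{equation}
which is solved downwards in $k$. By induction, $\Phi_j$ is analytic in $z$, has degree at most $j+2$, and satisfies $\Phi_j(t,-y,-a)=(-1)^j\Phi_j(t,y,a)$.

We shall compare \eqref{eq:hier} with a problem having constant coefficients. It is the eigenvalue problem for the transfer operator of a one-dimensional Coulomb gas with uniform background, compare \cite{Ba}. Let $\phi_0(\xi)=-\xi^2/2$. Define polynomials $\phi_j$ with $\phi_j(0)=0$, and rational numbers $e_j$, by the formal identity
\begin{equation}\label{eq:frozen}
\varepsilon^{-2}\big\{e^{\phi(\xi+\varepsilon)-\phi(\xi)}-1-\varepsilon\phi'(\xi)\big\}-\frac{\xi^2}2=\sum_{j\ge0}e_j\varepsilon^j,\qquad\phi=\sum_{j\ge0}\varepsilon^j\phi_j .
\end{equation}
At order $j\ge1$ this reads $\frac12\phi_j''-\xi\phi_j'+\mathcal R_j^\circ=e_j$, where $\mathcal R_j^\circ$ arises from $\mathcal R_j$ on replacing $w$ by $-\xi$ and $\sD^k\Phi_l$ by $\phi_l^{(k)}$. This triangular equation has a unique solution, and $e_j$ is the mean of $\mathcal R_j^\circ$ under $\mathrm N(0,1/2)$. By parity, $e_j=0$ for odd $j$. We have $e_0=-1/2$ and
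\[
\mathcal R_1^\circ=-\frac{\xi^3}6+\frac\xi2,\qquad\phi_1=-\frac{\xi^3}{18}+\frac\xi3,\qquad\mathcal R_2^\circ=-\frac{\xi^4}{36}+\frac{\xi^2}9-\frac1{24},\qquad e_2=-\frac1{144}.
\]

The comparison deteriorates near the zero of $g$ and near $t=1$. To measure this, let $r\ge1$ and
\[
\rho=(g^2+1/r)^{1/2},\quad\kappa=r\rho,\quad\sigma=\frac g\rho,\quad d(t,t')=\Big|\int_t^{t'}\kappa\Big|,\quad b=\frac1{r\rho^2}+\frac1{(1+d(t,1))^2}.
\]
Then $\sqrt r\le\kappa\le2r$, $b\le2$, $b(1)\ge1$, $0\le1-\sigma^2\le b$, $|\rho'/\rho|+|\sigma'|\le C\kappa b$ and $d(t,1)\asymp r(1-t)$. Also
\begin{equation}\label{eq:intb}
\int_0^1\kappa b=O(\log2r),\qquad\int_0^1\kappa^{1+j/2}b=O(r^{j/2})\quad(j\ge1).
\end{equation}
Let $\sm$ be a product of fixed powers of $r$, $\rho$ and $b$. We claim that, for functions $u,\mu$ on $[0,1]$,
\begin{equation}\label{eq:ode}
u'=\mu u+O(\kappa\sm),\quad u(1)=O(\sm(1)),\quad\Re\mu\ge\kappa(c-Cb)\qquad\Longrightarrow\qquad u=O(\sm).
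\end{equation}
Indeed, for each $\delta>0$ the integral of $\kappa$ over $\{b>\delta\}$ is bounded uniformly in $r$, so $\Re\int_t^{t'}\mu\ge c\,d(t,t')-C$ for $t<t'$. The functions $r\rho^2$ and $1+d(\cdot,1)$ are at least one and $4$-Lipschitz with respect to $d$, so $\sm(t')\le C\sm(t)(1+d(t,t'))^C$. Variation of constants proves \eqref{eq:ode}.

The difference $u=P-\omega/\rho$ satisfies $u'=g^2(P+\omega/\rho)u+O(r^2b)$. Since $\Re P\ge0$, \eqref{eq:ode} applies with $\sm=rb/\rho$. Next, $u=B-g/\rho^2$ satisfies $u'=g^2Pu+O(rb)$, and \eqref{eq:ode} applies with $\sm=b/\rho$. Thus
\begin{equation}\label{eq:PB}
P=\frac\omega\rho\,(1+O(b)),\qquad\beta=O(b).
\end{equation}
We write $\bO(\sm)$ for a polynomial in $(y,a)$ of bounded degree in which the coefficient of $y^ka^l$ is
\[
O\big(\sm\,(r/\rho)^{k/2}(b/\sqrt\kappa)^l\big).
\]
This notation is multiplicative, and $\sD\,\bO(\sm)=\bO(\sqrt\kappa\,\sm)$. By \eqref{eq:PB}, $w=\bO(\sqrt\kappa)$ and $\sD^2\Phi_0=\bO(\kappa)$. Put $\Phi_j^*=\Phi_j-\Phi_j|_{y=0}$. If $\Phi_l^*=\bO(\kappa^{l/2})$ for $1\le l<j$, then $\mathcal R_j=\bO(\kappa^{1+j/2})$. Applying \eqref{eq:ode} to \eqref{eq:tri} for $k=j+2,\ldots,1$ gives $\Phi_j^*=\bO(\kappa^{j/2})$. The equations with $k=0$ then give $\partial_t\Phi_j|_{y=0}=\bO(\kappa^{1+j/2})$.

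Now let $a=0$, $\xi=\sigma(\omega/\rho)^{1/2}y$ and $\Phi_j^\circ=(\omega\rho)^{j/2}\phi_j(\xi)$. As $\sD\xi=\sigma^2(\omega\rho)^{1/2}$, we have
\begin{gather*}
w=-(\omega\rho)^{1/2}\xi+\bO(\sqrt\kappa\,b),\qquad\sD^2\Phi_0=-\omega\rho+\bO(\kappa b),\\
\sD^k\Phi_j^\circ=(\omega\rho)^{(j+k)/2}\phi_j^{(k)}(\xi)+\bO(\kappa^{(j+k)/2}b),\qquad\partial_t\Phi_j^\circ=\bO(\kappa^{1+j/2}b).
\end{gather*}
Suppose that $\Phi_l^*-\Phi_l^\circ=\bO(\kappa^{l/2}b)$ for $1\le l<j$. Substituting $\Phi_j^\circ$ for $\Phi_j$ on the left of \eqref{eq:hier} then gives $e_j(\omega\rho)^{1+j/2}+\bO(\kappa^{1+j/2}b)$. Since $b(1)\ge1$, we may apply \eqref{eq:ode} to the coefficients of $\Phi_j^*-\Phi_j^\circ$, again downwards in $k$, and obtain $\Phi_j^*-\Phi_j^\circ=\bO(\kappa^{j/2}b)$. This completes the induction. At $y=0$, equation \eqref{eq:hier} becomes
\[
-\partial_t\Phi_j(t,0,0)=e_j(\omega\rho)^{1+j/2}+O(\kappa^{1+j/2}b),
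\]
which also holds for $j=0$ by \eqref{eq:PB}. Since $|g|=\rho(1+O(b))$, integration and \eqref{eq:intb} finish the proof of the following lemma.

\begin{lemma}\label{lem:coef}
Uniformly in $r\ge1$ and $t\in[0,1]$, we have, for $j\ge1$, $\Phi_j^*=\bO(\kappa^{j/2})$, $\partial_t\Phi_j|_{y=0}=\bO(\kappa^{1+j/2})$ and
\[
\Phi_j(t,0,0)=e_j\int_t^1(\omega|g|)^{1+j/2}+O(r^{j/2}).
\]
For $j=0$ the last formula holds with remainder $O(\log2r)$.
\end{lemma}

\subsection{Justification of the formal solution}

Fix $\eta\in(0,1)$, put $R=n^{\eta/20}$ and assume that
\begin{equation}\label{eq:range}
1\le s\le n^{2-2\eta},\qquad|z|\le\sqrt R\,s .
\end{equation}
Then $\varepsilon R^3\sqrt r\le n^{-\eta/4}$ for large $n$. From now on $\Phi=\sum_{j=0}^{2J}\varepsilon^j\Phi_j$. A bound containing $n^{-A}$ is asserted for every $A$, provided $J\ge J(A,\eta)$ and $n\ge n(A,J,\eta)$. Exponents in factors $n^C$ do not depend on $J$, so these factors can be absorbed in $n^{-A}$. Set
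\[
\cE_z(t)=\sum_{j=0}^J\frac{e_{2j}}{n^j}\int_t^1(\omega|g|)^{j+1},\qquad\cE=\cE_s .
\]
With $\vartheta=\arg\omega$, we have $r_0=r\sqrt{\cos2\vartheta}$. Hence $\Re\omega-r_0\ge\frac r2\sin^2\vartheta$ and $\Re\omega^{j+1}-r_0^{j+1}=O(r^{j+1}\vartheta^2)$. Since $e_0=-1/2$ and $r/n\to0$, it follows that
\begin{equation}\label{eq:E}
|\cE'|\le r_0|g|,\qquad\Re\cE_z(t)\le\cE(t)-\tfrac14(\Re\omega-r_0)\int_t^1|g| .
\end{equation}

\paragraph{The quadratic part.}
Let $Q=\Re(Py^2+2iaBy+\Sigma a^2)$. By \eqref{eq:FK}, $|e^{\Phi_0}|\le1$ for all $(y,a)$, so $Q\ge0$ by homogeneity. Put $t_0=t\vee\frac12$ and $\varrho=\rho(t_0)$. For $t\le3/4$, let $\psi\ge0$ be a fixed smooth bump of height one, rescaled to the interval $[t_0+\varrho/16,t_0+\varrho/8]$, on which $|g|\asymp\varrho$. The function $\dot\psi=\psi'/g$ satisfies
\[
\Big|\int\dot\psi\Big|=2\int\psi/g^2\asymp\varrho^{-1},\qquad\|\dot\psi\|^2\asymp\varrho^{-3}\le r^2\varrho,\qquad\|\psi\|^2\asymp\varrho .
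\]
In \eqref{eq:FK}, shift $\mathrm dW$ to $\mathrm dW+i\lambda\dot\psi\dd u$ with $\lambda$ real; this is a contour shift in a single Gaussian coordinate. Since $-\Re z(u+iv)^2\le|z|^2v^2/s$ for real $u,v$, we get
\[
|e^{\Phi_0}|\le\exp\Big(-a\lambda\int\dot\psi+\lambda^2\big(\tfrac12\|\dot\psi\|^2+|z|^2\|\psi\|^2/s\big)\Big).
\]
Optimising in $\lambda$ and using homogeneity again gives
\begin{equation}\label{eq:Q}
a^2r^{-2}\varrho^{-3}\le C\sqrt R\,Q\qquad(t\le3/4).
\end{equation}

\paragraph{Size and residual.}
Consider the region $|y|\le R(\rho/r)^{1/2}$, $|a|\le R\sqrt r$. There $\zeta=|a|b/\sqrt\kappa$ satisfies $\sqrt\kappa(R+\zeta)\le CR\sqrt r$. For $j\ge1$, Lemma \ref{lem:coef} and \eqref{eq:intb} give
\begin{align*}
|\Phi_j(t,y,a)-\Phi_j(t,0,0)|&\le C\kappa^{j/2}(R+\zeta)^{j+2}+C\int_t^1\kappa^{1+j/2}(\zeta+\zeta^{j+2})\\
&\le C(R\sqrt r)^j\Big(R^2+a^2\Big(\frac{b^2}\kappa+\int_t^1b^2\Big)\Big)\le C(R\sqrt r)^jR^2(1+Q).
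\end{align*}
The last step uses $b^2/\kappa+\int_t^1b^2\le C(r^{-2}\varrho^{-3}+r^{-1})$, together with \eqref{eq:Q} if $t\le3/4$ and with $\varrho\ge1/2$ otherwise. Consequently, in this region,
\begin{equation}\label{eq:size}
\Re\Phi=\Re\cE_z(t)-\big(\tfrac12+o(1)\big)Q+O(\log n),\qquad|e^\Phi|\le n^Ce^{\cE(t)-Q/4}.
\end{equation}
There we also have $w=O(R\sqrt r)$, and $\sD^k\Phi_j=O((R\sqrt r)^{j+k})$ for $k\ge1$, $j+k\ge2$, because $\sD^k\Phi_j$ has degree at most $j+k$. The terms of \eqref{eq:res} up to order $\varepsilon^{2J}$ cancel, so Taylor's formula gives
\begin{equation}\label{eq:small}
e^{-\Phi}\mathcal Ge^\Phi=O\big(n(\varepsilon R\sqrt r)^{2J+3}\big)=O(n^{-A}).
\end{equation}

\paragraph{Localisation.}
The finite number $S=\sup_te^{\cE(t)}\E|\Theta_t|$ depends on $(z,a)$ only through $s$. Let $\rho_0=(g^2+1/r_0)^{1/2}$, $y_0=(\rho_0/r_0)^{1/2}$ and $t^-=\max(0,t-1/(r_0\rho_0(t)))$. On $[t^-,t]$ we have $|g|\le3\rho_0(t)$. On this interval, therefore, $\cE$ varies by at most $3$, the increment of $Y$ has variance at most $9y_0(t)^2$, and the jumps of $Y$ are $O(y_0(t))$. By Bernstein's maximal inequality, the oscillation of $Y$ on $[t^-,t]$ exceeds $uy_0(t)/2$ with probability at most $Ce^{-cu}$, independently of the past. If it does not, and $|Y_t|\ge uy_0(t)$, then $|Y|\ge uy_0(t)/2$ on $[t^-,t]$. In that case $t^->0$, as $Y_0=0$, and $s\int_{t^-}^tY^2\ge u^2/8$. Thus
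\begin{equation}\label{eq:loc}
e^{\cE(t)}\,\E\big[|\Theta_t|\mathbf 1\{|Y_t|\ge uy_0(t)\}\big]\le Ce^{-cu}S\qquad(u\ge1).
\end{equation}

Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $[-1,1]$ and support in $[-2,2]$. For $|a|\le R\sqrt r$, take $f=\chi(y/(\sqrt Ry_0(t)))e^\Phi$. Since $y_0\le R^{3/16}(\rho/r)^{1/2}$, only values of $\Phi$ in the region above enter $\mathcal Gf$. By \eqref{eq:size} and \eqref{eq:small},
\[
|\mathcal Gf|\le e^{\cE(t)}\big(n^{-A}+n^C\mathbf 1\{|y|\ge\tfrac12\sqrt Ry_0\}\big).
\]
Now \eqref{eq:dynkin} and \eqref{eq:loc} give
\begin{equation}\label{eq:dyn2}
\E\,\Theta_tf(t,Y_t)=e^{\Phi(0,0,a)}+O(n^{-A}S).
\end{equation}
We use this first with $z=s$ and $a=0$. Then $f\ge0$, and \eqref{eq:PB} and \eqref{eq:size} give $f\ge n^{-C}e^{\cE(t)}$ on $|y|\le uy_0$ for fixed $u$. Choose $u$ so large that the right side of \eqref{eq:loc} is at most $S/2$. We obtain $S\le n^C(e^{\cE(0)}+n^{-A}S)+S/2$, and hence $S\le n^Ce^{\cE(0)}$. For general $(z,a)$, we use \eqref{eq:dyn2} at $t=1$, where $\Phi=0$, and remove $\chi$ by \eqref{eq:loc}. The result is
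\begin{equation}\label{eq:smalla}
\widetilde L_n(z,a)=e^{\Phi(0,0,a)}+O(n^{-A}e^{\cE(0)})\qquad(|a|\le R\sqrt r).
\end{equation}

\paragraph{Large values of $a$.}
Let $R\sqrt r\le|a|\le\pi/\varepsilon$ and $h=1/(Rr)$, so that $nh\ge1$. Put $\bar Y_t=Y_t-Y_{1-h}$ for $t\ge1-h$, $\bar N=N_1-N_{1-h}$ and $X=z\int_{1-h}^1(2y\bar Y+\bar Y^2)$. We claim that, uniformly in $y$,
\begin{equation}\label{eq:last}
\E\exp(-zhy^2-X+ia\varepsilon\bar N)=O(n^{-A}).
\end{equation}
The variable $\Omega=\sup|\bar Y|/\sqrt h$ has uniformly exponential tails. If $shy^2>\sqrt R$, then $|y|\ge R\sqrt h$, and the left side of \eqref{eq:last} is at most $\PP(\Omega>R/2)+e^{-\sqrt R/4}$ in modulus. Otherwise \eqref{eq:range} gives $|X|\le CR^{-1/2}(1+\Omega^2)$. Both $zhy^2$ and $zhy^2+X$ have non-negative real part. So replacing $e^{-X}$ by its Taylor polynomial of degree $k-1$ costs at most $\E|X|^k=O(R^{-k/2})$.

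Now $X$ is a constant plus single and double sums over the $\bar N$ points. Hence $\E(X^l\mid\bar N)$ is a combination of the falling factorials $(\bar N)_j$, $j\le2l$, with coefficients bounded by a power of $n$ depending on $l$. Finally,
\[
|\E(\bar N)_je^{ia\varepsilon\bar N}|=(nh)^je^{-nh(1-\cos a\varepsilon)}\le n^je^{-cR}.
\]
Taking $k$ large proves \eqref{eq:last}. Since $\E|\Theta_{1-h}|\le CS$, the Markov property gives $\widetilde L_n(z,a)=O(n^{-A}e^{\cE(0)})$ for these $a$.

\paragraph{Integration over $a$.}
We insert this bound and \eqref{eq:smalla} in \eqref{eq:depois}. At $t=y=0$ we have $Q=a^2\Re\Sigma(0)\asymp a^2r^{-1/2}$. By \eqref{eq:size}, the range $|a|>Rr^{1/4}$ therefore contributes $O(n^{-A}e^{\cE(0)})$. By Lemma \ref{lem:coef}, \eqref{eq:intb} and $\kappa\ge\sqrt r$, the difference $\Phi_j(0,0,a)-\Phi_j(0,0,0)$, $j\ge1$, is $r^{j/2}$ times a polynomial in $a/r^{1/4}$ with bounded coefficients. It is thus $O((R^3\sqrt r)^j)$ on the remaining range.

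On that range we expand the exponential of $\sum_{j\ge1}\varepsilon^j(\Phi_j(0,0,a)-\Phi_j(0,0,0))$ up to order $\varepsilon^{2J}$. We then integrate each term over the whole line, using
\[
\frac1{\sqrt{2\pi}}\int a^{2k}e^{\Phi_0(0,0,a)}\dd a=(2k-1)!!\,\Sigma(0)^{-k}L(z).
\]
Both steps cost $O(n^{-A}e^{\cE(0)})$, and odd powers of $\varepsilon$ vanish by parity. With Stirling's series for $\PP(N_1=n)$, the main term becomes
\[
L(z)\exp\Big(\sum_{j=1}^Jn^{-j}\Phi_{2j}(0,0,0)\Big)\Big(1+\sum_{j=1}^Jn^{-j}\alpha_j(z)\Big),
\]
where the $\alpha_j$ are analytic and $O(r^j)$. Expanding the logarithm of the last factor proves the following theorem.

\begin{theorem}\label{thm:laplace}
Let $\gamma_j=e_{2j}/(j+2)$. There are functions $\ell_j$, analytic in $\Re z>0$ and independent of $n$, $J$ and $\eta$, with $\ell_j(z)=\gamma_j\omega^{j+1}+O(r^j)$ for $r\ge1$, such that, uniformly under \eqref{eq:range},
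\[
L_n(z)=L_n^*(z)+O(n^{-A}e^{\cE(0)}),\qquad L_n^*(z)=L(z)\exp\sum_{j=1}^J\frac{\ell_j(z)}{n^j}.
\]
Here $\cE(0)=-r_0/4+\sum_{j=1}^J\gamma_jr_0^{j+1}n^{-j}$.
\end{theorem}

From \eqref{eq:Lasy} and \eqref{eq:E} we also have
\begin{equation}\label{eq:decay}
|L_n^*(z)|\le Cr^{1/4}\exp\big(\cE(0)-(\Re\omega-r_0)/8\big).
\end{equation}

\subsection{Inversion and proof of the main results}

For $h=\pm n^{-A'}$ with $A'$ large, $G_n(x)$ lies between the two averages
\[
\frac1h\int_x^{x+h}G_n=\frac1{2\pi i}\int_{\Re z=s}e^{zx}L_n(z)\frac{e^{hz}-1}{hz^2}\dd z .
\]
The last fraction has absolute integral $O(\log n)$, and it equals $z^{-1}(1+O(n^{2-A'}))$ under \eqref{eq:range}. For $|z|>\sqrt Rs$, Lemma \ref{lem:high} gives $|L_n(z)|\le C\sqrt n\exp(-cR^{1/4}r_0)$, whereas $\cE(0)\ge-r_0$. Hence, for $x\ge0$ and $1\le s\le n^{2-2\eta}$,
\begin{equation}\label{eq:inv}
G_n(x)=\frac1{2\pi i}\int_{\Re z=s,\ |z|\le\sqrt Rs}e^{zx}L_n^*(z)\frac{\mathrm dz}z+O\big(n^{-A}e^{sx+\cE(0)}\big).
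\end{equation}
Define $p_j(z)=O(r^{2j})$ by the formal identity $\sum_{j\ge0} u^jp_j=\exp\sum_{j\ge1} u^j\ell_j$, and put
\[
V_j(x)=\frac1{2\pi i}\int_{\Re z=s}e^{zx}L(z)p_j(z)\frac{\mathrm dz}z .
\]
By \eqref{eq:Lasy}, $V_j$ is smooth and independent of $s\ge1$, each of its derivatives is $O(e^x)$, $V_j(0)=0$, and $V_0=G$. If $s\le n^{1/5}$, then $r^2/n\le n^{-1/2}$ in \eqref{eq:inv}. We may then expand the exponential in $L_n^*$ and complete the line of integration, which gives
\begin{equation}\label{eq:add}
G_n(x)=\sum_{j=0}^Jn^{-j}V_j(x)+O\big(n^{-A}e^{sx-r_0/4}\big)\qquad(1\le s\le n^{1/5}).
\end{equation}

\paragraph{Part a).}
With $s=1$, \eqref{eq:add} yields $G_n-\sum_{j\le m}n^{-j}V_j=O(e^xn^{-m-1})$ for every $m$. To pass to densities we use Corollary 5.2 of Kosov \cite{Ko}: if a polynomial of degree $k$ in a log-concave random vector has variance $\varsigma^2>0$, then it has a density $f$ with $\int|f(x+h)-f(x)|\dd x\le C(k)(|h|/\varsigma)^{1/k}$.

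The statistic $T_n$ is a polynomial of degree four in the order statistics, which are uniformly distributed on a simplex. Its variance is bounded away from zero, since $T_\infty$ is not degenerate. So $G_n'$ is within $Ch^{1/4}$ of $(G_n(\cdot+h)-G_n)/h$ in $L^1$. Taking $h=n^{-4(m+1)}$ and the expansion of order $5m+4$, we get, for every $m$,
\begin{equation}\label{eq:L1}
\int_0^{x+1}\Big|G_n'-\sum_{j=0}^mn^{-j}V_j'\Big|=O(e^xn^{-m-1}).
\end{equation}
The bounded differences inequality, applied to $\sqrt{T_n}$, gives $1-G_n(x)\le Ce^{-c_*x}$ for some $c_*>0$ and all $n$. Use \eqref{eq:L1} for $n=n_0,2n_0,\ldots,(m+1)n_0$ and invert the resulting Vandermonde system. For $j\le m$ this gives
\[
\int_x^{x+1}|V_j'|\le Cn_0^j\big(e^{-c_*x}+e^xn_0^{-m-1}\big).
\]
With $n_0=\lceil e^{c_*x/(2j+2)}\rceil$ and $m$ large, the right side is $O(e^{-c_*x/2})$. Thus $V_j'$ is integrable. For an integer $k\ge2(m+1)/c_*$, the range $x>k\log n$ contributes $O(n^{-m-1})$ to the integral in a). On the remaining range we apply \eqref{eq:L1} with $m+k$ in place of $m$. This proves a).

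\paragraph{Part c).}
Let $\Psi(v,u)=v^2/2-v/4+\sum_{j=1}^J\gamma_ju^jv^{j+1}$. For small complex $u$, this function of $v$ has a unique critical point $v_u$ near $1/4$, which is analytic in $u$. Put
\begin{equation}\label{eq:cramer}
\Lambda(u)=\Psi(v_u,u)+\frac1{32}=\sum_{j=1}^Jc_ju^j+O(u^{J+1}).
\end{equation}
The $c_j$ are rational and do not depend on $J\ge j$, and $c_1=\gamma_1/16=-1/6912$. Substitute $z=v^2/(2x^2)$, and define
\[
\mathcal I(x,u)=\frac1{\pi i}\int_{1/4-i/8}^{1/4+i/8}e^{zx}L(z)\exp\Big(\sum_{j=1}^J(ux)^j\ell_j(z)\Big)\frac{\mathrm dv}v .
\]
By \eqref{eq:Lasy} and Theorem \ref{thm:laplace}, the integrand is $x^{-1/4}\mathsf a(v)e^{\Psi(v,u)/x}$. On a fixed neighbourhood of the segment, $\mathsf a$ is analytic and
\[
\mathsf a(v)=2^{1/4}\Gamma(3/4)^{-1}v^{-3/4}\exp\big(O(|u|)+o(1)\big)\qquad(x\to0).
\]
For $|u|\le u_0$ with $u_0$ small, translate the segment so that its centre is $v_u$. On the new segment $\Re(\Psi(v_u+it,u)-\Psi(v_u,u))\le-t^2/4$, and the connecting pieces are exponentially smaller than the centre. Laplace's method gives, uniformly in $u$,
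\begin{equation}\label{eq:saddle}
\mathcal I(x,u)=x^{1/4}\Big(\frac2{\pi\,\partial_v^2\Psi(v_u,u)}\Big)^{1/2}\big(\mathsf a(v_u)+O(\sqrt x)\big)e^{\Psi(v_u,u)/x}.
\end{equation}
So there is $x_0\in(0,1/6)$ such that, for $x\le x_0$, the function
\begin{equation}\label{eq:log}
\log\frac{\mathcal I(x,u)}{\mathcal I(x,0)}=\frac{\Lambda(u)}x+O(1)
\end{equation}
is analytic in $|u|\le u_0$, with uniform remainder.

Deform the contour defining $V_j$ into the image of the segment, continued by two vertical half-lines in the $z$-plane. At the ends of the segment, $\Re(zx-\omega/4)=-(\frac1{32}+\frac1{128})/x$. Along the half-lines $\Re z$ is constant and $\Re\omega$ increases. Hence, for $0\le j\le J$, $x^jV_j(x)$ differs from the coefficient of $u^j$ in $\mathcal I(x,u)$ by $O(e^{-c/x}\mathcal I(x,0))$. The case $j=0$ and \eqref{eq:saddle} give the asymptotics of $G$.

The Taylor coefficients of $\mathcal I(x,u)/\mathcal I(x,0)$ grow only polynomially in $1/x$. Therefore $x^jq_j(x)$ equals the coefficient of $u^j$ in \eqref{eq:log} up to $O(e^{-c/x})$. Cauchy's estimates give $x^jq_j(x)=c_j/x+O(1)$, which proves c).

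\paragraph{Part b).}
For $x\ge x_0$, $G(x)$ is bounded below, and we integrate a) and take logarithms.

For $n^{-1/10}\le x\le x_0$, take $s=1/(32x^2)$ in \eqref{eq:add}. By c), the remainder is $O(n^{-A}G(x))$ and $V_j/G=O(x^{-2j})$. Thus
\[
\log(G_n/G)=\sum_{j=1}^Jn^{-j}q_j+O\big((nx^2)^{-J-1}+n^{-A}\big).
\]
For $A$ and $J$ large the remainder is $O(n^{-m-1})$. The terms with $j>m$ are $O(n^{-m-1}x^{-m-2})$ by c).

For $n^{-1+\eta}\le x\le n^{-1/10}$, put $u=1/(nx)$ and take $s=v_u^2/(2x^2)$ in \eqref{eq:inv}. Then $sx+\cE(0)=\Psi(v_u,u)/x$. In the $v$-plane the path lies on the hyperbola $\Re v^2=v_u^2$. Where $|\operatorname{Im}v|>1/8$ we have $\Re v-v_u\ge c$, so this part contributes $O(e^{-c/x}\mathcal I(x,u))$ by \eqref{eq:decay}. The ends of the remaining arc tend to $(\sqrt5\pm i)/8$. Join them horizontally to $1/4\pm i/8$. On these pieces
\[
\Re\Psi(v,0)+\tfrac1{32}=\tfrac12\big((\Re v-\tfrac14)^2-\tfrac1{64}\big)\le-c,
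\]
so the same bound holds for them. Cauchy's theorem now gives $G_n(x)=\mathcal I(x,u)(1+O(n^{-A}))$. The function \eqref{eq:log} is $O(1/x)$ on a fixed disc, so its Taylor remainder after $m$ terms is $O(u^{m+1}/x)=O(n^{-m-1}x^{-m-2})$. Its coefficients, and $\mathcal I(x,0)/G(x)$, were identified above up to $O(e^{-c/x})=O(n^{-A})$. This proves b).

\paragraph{Part d).}
The observations divide $[0,1/4]$ into at most $n+1$ intervals, on each of which $\widehat Z_n'\le-\sqrt n/2$. An interval of length $l$ contributes at least $nl^3/48$ to $T_n$. By convexity, $T_n\ge n/(3072(n+1)^2)$. The proof of Theorem \ref{thm:main} is complete.

\paragraph{The corollary.}
Part a) of Corollary \ref{cor:main} follows from parts b) and c) of the theorem, since $nx\to\infty$. Sufficiency in b) is the case $m=0$. If $x_n\le\theta/\sqrt n$ along a subsequence, the supremum does not tend to zero, because
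\[
G_n(\theta/\sqrt n)/G(\theta/\sqrt n)\to\exp\big(-1/(6912\,\theta^2)\big)<1 .
\]
Part c) follows from the expansion of the density, as $V_1=q_1G$ vanishes at $0$ and is not identically zero. \qed

\section{Numerical results}\label{sec:num}

The values in this section are not used in the proofs. With $\nu=\omega/2$, Theorem \ref{thm:spec} gives
\[
D=1+\frac8{15}\nu^2+\frac{14}{405}\nu^4+9.46872\cdot10^{-4}\,\nu^6+1.45679\cdot10^{-5}\,\nu^8+1.4395\cdot10^{-7}\,\nu^{10}+9.9\cdot10^{-10}\,\nu^{12}+\cdots
\]
The two exact coefficients reproduce the mean $2/15$ and the variance $109/4050$ of $T_\infty$ found in \cite{ELV}, and the next one agrees with the third cumulant given there. The first zero is $\nu^2\approx-2.160121$. The largest eigenvalue, which enters the approximate Bahadur slope, is therefore $\lambda_1=-1/(4\nu^2)\approx0.1157342$. This matches the Rayleigh--Ritz value in Table 3 of \cite{EJM}.

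\section{Conclusion and Outlook}\label{sec:end}

We have identified the limit null distribution of $T_n$ and expanded $G_n/G$ to all orders on $x\ge n^{-1+\eta}$. The limit distribution ceases to give the correct lower tail at $x\asymp n^{-1/2}$, and below this scale the correction is described by the series \eqref{eq:cramer}.

Three questions remain. For $x=n^{-1+o(1)}$, and in particular for $x\asymp1/n$, the formal series in \eqref{eq:frozen} should presumably be replaced by an exact eigenvalue. For the upper tail $1-G_n(x)$, Theorem \ref{thm:main} controls only the absolute error, so it does not give exact Bahadur slopes. Finally, estimating parameters destroys the Markov structure used in Section \ref{sec:finite}, and composite hypotheses will require a further argument.

\end{document}
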